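# The mean number of local minimizers of a randomly translated reverse quasiconvex program

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a continuous essentially quasiconvex function have a unique minimizer on a closed convex subset of $\mathbb R^n$, $n\ge2$. We add a reverse quasiconvex constraint whose excluded region is bounded, and we place that region uniformly at random among its translates covering the minimizer. The mean number of strict local minimizers is then at most $n(n+1)$, and at most $2n$ for a centrally symmetric region. Both constants are optimal. If, with probability $q>0$, no feasible point has value at most $t$, then the mean number of strict local minimizers of value at most $t$ does not exceed $\log(1/q)$, in any dimension. For strictly quasiconvex objectives these bounds count all local minimizers. For smooth, positively curved data without the convex constraint, we also find the optimal bound on the mean number of stationary points of each Morse index. Their total can be exponential in $n$.

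*2020 Mathematics Subject Classification.* 90C26, 26B25, 52A39.

*Key words and phrases.* Reverse quasiconvex constraint, local minimizer, stationary point, mixed volume.

## 1. Introduction

An essentially quasiconvex function has no nonglobal local minimizers on a convex set. A single reverse constraint destroys this property: the program
$$\min\{f(x): x\in C,\ g(x)\ge0\},\tag{1.1}$$
with $C$ convex and $f,g$ quasiconvex, can have arbitrarily many strict local minimizers. Global optimality conditions for convex $f$ and $g$ can be found in [10, 11]. Sisarat and Wangkeeree [9] extended such conditions to quasiconvex data, under their Assumption (A) that the reverse constraint raises the optimal value. They also obtained the first-order necessary condition
$$g(\bar x)=0,\qquad \partial^v g(\bar x)\subseteq N(\operatorname{lev}_{\le}(f,f(\bar x))\cap C,\bar x),\tag{1.2}$$
see [9, Remark 3.5].

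Suppose that we know nothing about the position of the excluded region $\{g<0\}$ except that Assumption (A) holds. How many local minimizers should we expect? How many points will satisfy (1.2)? Is a local minimizer of low value likely to be global? We answer these questions when $f$ has a unique minimizer on $C$, the excluded region is bounded, and its position is uniformly distributed subject to (A).

The closest earlier work concerns Santaló's problem on the mean number of normals through a point of a convex body $D$, surveyed in [2]. It corresponds to $C=\mathbb R^n$ and $f=\|\cdot\|$. Hann [3] and Hug [5] bounded this mean by $\operatorname{vol}(2D-D)/\operatorname{vol}(D)-1$. For symmetric $D$ the bound equals $3^n-1$ and is attained by the cube. Hann [4] obtained the corresponding bounds $12$ and $8$ in normed planes. These results count all critical points of a norm, and the bounds grow exponentially with $n$.

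We show that the mean number of strict local minimizers is at most $n(n+1)$, or $2n$ for a symmetric region, with no smoothness assumption on $f$, $g$ or $C$ (Corollary 3.1). The mean number below a given quantile of the optimal value has a sharp bound that stays bounded as $n\to\infty$ (Theorem 3.2). For strictly quasiconvex $f$, this gives a probabilistic sufficient condition for global optimality (Corollary 3.2).

For smooth, positively curved data with $C=\mathbb R^n$, we extend the bound of Hann and Hug to quasiconvex objectives and split it according to the Morse index (Theorem 3.3). All the resulting constants, including $n(n+1)$, are approached simultaneously by reverse convex programs (Theorem 3.4). The objectives in these examples are norms adapted to the region, so we do not settle Santaló's problem for the Euclidean norm.

Several ideas come from the literature on normals. For a polytope and the Euclidean norm, our basic estimate is the volume bound for the wedge over a facet in Hann's decomposition [3]. For a quasiconvex objective we replace the wedge by a stack of translates of the facet, placed along the solution path of a problem with a convex feasible set. This path need only be measurable. Counting normals by the area formula is standard [2, 3]. Our extremal construction is related to the observation that polygonal approximation increases the mean number of normals [2, Theorem 6]. For Morse indices above zero, the numerical constants use Godbersen's inequality, recently proved by Kotrbatý and Mouamine [6].

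Section 2 collects the facts we need from convex geometry. Section 3 treats local minimizers, then stationary points and sharpness, and finally programs with several reverse constraints.

## 2. Preliminaries

Throughout, $n\ge2$, $\|\cdot\|$ is the Euclidean norm, $\mathbb B$ is its closed unit ball and $\mathbb S$ is the unit sphere. As in [9], $\operatorname{lev}_*(f,t):=\{x:f(x)*t\}$, the normal cone of $E$ at $x$ is $N(E,x)$, and $\partial^vf(x):=N(\operatorname{lev}_\le(f,f(x)),x)$.

A quasiconvex function is *essentially quasiconvex* if all its local minimizers are global. If it is also continuous, then (see [1, Theorem 3.37])
$$f(y)<f(x)\ \Longrightarrow\ f(z)<f(x)\quad\text{for all } z\in\,]x,y[.\tag{2.1}$$
We call $f$ *strictly quasiconvex* if $f(z)<\max\{f(x),f(y)\}$ whenever $x\ne y$ and $z\in\,]x,y[$.

A *convex body* is a compact convex set with interior points. For a nonempty compact convex set $K$, let $V(K)$ be its volume, $h_K$ its support function, and $F(K,u):=\{x\in K:\langle u,x\rangle=h_K(u)\}$. The notation $K[j]$ means that the argument $K$ is repeated $j$ times. The following facts can be found in [8, Chapters 2–5].

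**(M1)** The mixed volume is symmetric, Minkowski linear, translation invariant, monotone and continuous. In terms of the mixed area measure,
$$V(K_1,\dots,K_{n-1},K)=\frac1n\int_{\mathbb S}h_K\,dS(K_1,\dots,K_{n-1}).$$

**(M2)** The nonnegative measure $S(K_1,\dots,K_{n-1})$ depends weakly continuously on the sets $K_i$. Its restriction to a Borel set $\omega$ depends only on the faces $F(K_i,u)$, $u\in\omega$. For polytopes it has finite support, and its mass at $u$ is the $(n-1)$-dimensional mixed volume of these faces.

**(M3)** A convex body $K$ is of class $C^2_+$ if its boundary is $C^2$ with positive curvatures. The Hessian of $h_K$ at $u\in\mathbb S$ then restricts to a positive definite map $R_K(u)$ of $u^\perp$. For such bodies, the density of the mixed area measure is the mixed discriminant of these maps. In particular, if
$$\det\bigl(R_K(u)+wR_L(u)\bigr)=\sum_{i=0}^{n-1}s_i(K,L;u)\,w^i,$$
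then $s_i(K,L;u)\,du=\binom{n-1}{i}\,dS(K[n-1-i],L[i])$. Every convex body is a Hausdorff limit of $C^2_+$ bodies and of polytopes, and central symmetry can be preserved in both approximations.

For a convex body $D$ and $1\le j\le n$, put
$$\kappa_j(D):=\binom nj\frac{V\bigl(D[n-j],(D-D)[j]\bigr)}{V(D)}.$$

**Lemma 2.1.** *One has $\kappa_j(D)\le\binom nj\binom{n+j}{j}$, with equality for simplices. If $D$ is centrally symmetric, then $\kappa_j(D)=2^j\binom nj$.*

*Proof.* Godbersen's inequality [6, Theorem 1.1] states that $V(D[n-i],-D[i])\le\binom niV(D)$, and simplices give equality. Expand $(D-D)[j]$ by linearity and use $\sum_i\binom ji\binom ni=\binom{n+j}j$. If $D$ is symmetric, then $D-D$ is a translate of $2D$. $\square$

The case $j=1$ needs only the classical inclusion $-D\subseteq nD$ for a body with centroid $0$. The next lemma is a standard consequence of the Brunn–Minkowski inequality.

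**Lemma 2.2.** *Let $D$ be a convex body, let $K\ni0$ be compact and convex, and put $D_\lambda:=\{a:a+\lambda K\subseteq D\}$. If $V(D_1)>0$, then*
$$\frac{V(D[n-1],K)}{V(D)}\le1-\left(\frac{V(D_1)}{V(D)}\right)^{1/n}.$$

*Proof.* For $0\le\lambda\le1$ we have $(1-\lambda)D+\lambda D_1\subseteq D_\lambda$. Hence
$$V(D_\lambda)^{1/n}\ge(1-\lambda)V(D)^{1/n}+\lambda V(D_1)^{1/n},$$
with equality at $\lambda=0$. The right derivative of $V(D_\lambda)$ at $0$ is $-nV(D[n-1],K)$, by Aleksandrov's variational lemma (see [7] and [8, Section 7.5]). Comparing the right derivatives of the two sides proves the claim. $\square$

## 3. Main results

Let $f:\mathbb R^n\to\mathbb R$ be continuous and essentially quasiconvex, let $g:\mathbb R^n\to\mathbb R$ be continuous and quasiconvex, and let $C$ be closed and convex. We study the programs
$$\min\{f(x):x\in C,\ g(x+a)\ge0\}\tag{$\mathrm P_a$}$$
under the following standing assumption.

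**(H)** The function $f$ has a unique minimizer on $C$, which we take to be $0$. The set $U:=\operatorname{lev}_<(g,0)$ is nonempty and bounded.

Thus $D:=\operatorname{cl}U$ is a convex body with interior $U$, and the feasible set of $(\mathrm P_a)$ is $A_a:=C\setminus(U-a)$. We allow $A_a$ to be empty, with $\inf\emptyset=+\infty$. The symbols $\mathbb P$ and $\mathbb E$ refer to a point $a$ distributed uniformly in $U$.

**Remark 3.1.** Assumption (A) of [9] reads $\inf_Cf<\inf_{A_a}f$, and it holds exactly when $a\in U$. Indeed, if $a\notin U$, then $0$ is feasible. If $a+\rho\mathbb B\subseteq U$ with $\rho>0$, quasiconvexity gives
$$\inf_{A_a}f\ge\inf\{f(x):x\in C,\ \|x\|=\rho\}>f(0).$$

For $a\in U$, every local minimizer $z$ satisfies $z+a\in\partial D$, and therefore $z\in D-D$. As in [9, Remark 3.2], the reason is that $f<f(z)$ on $]0,z[$ by (2.1).

For a compact set $K$, let $M_K(a)\in\{0,1,\dots,\infty\}$ be the number of strict local minimizers of $(\mathrm P_a)$ in $K$. By Remark 3.1, their total number is $M(a):=M_{D-D}(a)$.

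**Remark 3.2.** The function $M_K$ is Borel. For compact $B$, the function $v_B(a):=\inf_{A_a\cap B}f$ is lower semicontinuous on $\mathbb R^n$. Call a closed ball *rational* if its centre and radius are rational. Then $M_K(a)\ge r$ if and only if there are $r$ disjoint rational balls $B$, each satisfying
$$v_{B\cap K}(a)=v_B(a)<v_{\partial B}(a),\qquad \max\{v_{B\cap B'}(a),v_{B\cap B''}(a)\}>v_B(a)$$
for all disjoint rational balls $B',B''$.

We break ties between minimizers by the norm. Write $y\prec x$ if $f(y)<f(x)$, or if $f(y)=f(x)$ and $\|y\|<\|x\|$. A point $w\in A$ is *least* in $A$ if no $y\in A$ satisfies $y\prec w$. It is *locally least* if no such $y$ exists near $w$. Every nonempty compact set has a least point.

**Lemma 3.1.**

(i) *The set $\{y:y\prec w\}$ is convex for every $w$. A locally least point of a convex set is its unique least point.*

(ii) *Fix $u_1,\dots,u_r\in\mathbb S$. For $s\in\mathbb R^r$, let $p(s)$ be the least point of $H(s):=\{x\in C:\langle u_i,x\rangle\ge s_i,\ 1\le i\le r\}$, whenever it exists. Then the graph of $p$ is a Borel set.*

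*Proof.* (i) Let $y,y'\prec w$ and $x\in\,]y,y'[$. If $f(y)=f(y')=f(w)$, then $f(x)\le f(w)$ and $\|x\|<\|w\|$. Otherwise $f(x)<f(w)$, by quasiconvexity or by (2.1). In both cases $x\prec w$.

In the same way, $y\prec w$ implies $x\prec w$ for all $x\in\,]w,y[$. So a locally least point of a convex set is least. Two distinct least points would have equal values and equal norms, and their midpoint would precede both.

(ii) The set $\{(s,x,y):y\in H(s),\ y\prec x\}$ is $\sigma$-compact, and so is its projection to the variables $(s,x)$. The graph of $p$ is obtained by removing this projection from the closed set $\{(s,x):x\in H(s)\}$. $\square$

**Theorem 3.1.** *Assume* (H). *For every compact convex set $K\ni0$,*
$$\mathbb E\,M_K\le\frac{n\,V(D[n-1],K)}{V(D)}.$$

*Proof.* Fix $\delta>0$ and put $K':=K+\delta\mathbb B$.

*Step 1: polytopes.* Let $P$ be an $n$-dimensional polytope and $a\in\operatorname{int}P$. Let $w\in K'$ be locally least in
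$$A_a(P):=C\setminus(\operatorname{int}P-a).$$
Since $w\neq0$, we have $f<f(w)$ on $]0,w[$. Hence $w+a$ lies in some facet $F$ of $P$. Let $u$ be the outer unit normal of $F$, and put
$$s(a):=h_P(u)-\langle u,a\rangle .$$
Then $0<s(a)=\langle u,w\rangle\le h_{K'}(u)$. The convex set $\{x\in C:\langle u,x\rangle\ge s(a)\}$ contains $w$ and is contained in $A_a(P)$. By Lemma 3.1(i), $w=p_F(s(a))$, where $p_F$ is the map of Lemma 3.1(ii) for the single vector $u$.

So each facet accounts for at most one point $w$, and it does so only if $a$ belongs to
$$T_F:=\{a:\ 0<s(a)\le h_{K'}(u),\ p_F(s(a))\text{ exists},\ a\in F-p_F(s(a))\}.$$
By Lemma 3.1(ii), $T_F$ is a projection of a Borel set, so it is Lebesgue measurable. Its section by each hyperplane $\{s(a)=\text{const}\}$ lies in a single translate of $F$. Fubini's theorem gives
$$\operatorname{vol}_n(T_F)\le h_{K'}(u)\operatorname{vol}_{n-1}(F).$$
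Thus $m_P(a):=\sum_F\mathbf 1_{T_F}(a)$ bounds the number of locally least points of $A_a(P)$ in $K'$, and by (M1) and (M2),
$$\int_{\mathbb R^n} m_P(a)\,da\le nV(P[n-1],K').\tag{3.1}$$

*Step 2: passage to the limit.* Choose $n$-dimensional polytopes $P_1\subseteq P_2\subseteq\cdots$ with $\bigcup_l\operatorname{int}P_l=U$. Fix $a\in U$ and distinct strict local minimizers $z_1,\dots,z_r\in K$ of $(\mathrm P_a)$. Take disjoint closed balls $B_i\subseteq K'$, centred at $z_i$, such that $z_i$ is the only minimizer of $f$ on $A_a\cap B_i$.

The compact set $A_a(P_l)\cap B_i$ contains $z_i$. Let $w_{i,l}$ be a least point of it, so that $f(w_{i,l})\le f(z_i)$. These sets decrease to $A_a\cap B_i$ as $l\to\infty$. Hence every cluster point of $(w_{i,l})_l$ equals $z_i$.

For all large $l$, therefore, $a\in\operatorname{int}P_l$ and $w_{i,l}\in\operatorname{int}B_i$ for each $i$. The points $w_{i,l}$ are then distinct and locally least in $A_a(P_l)$, so $m_{P_l}(a)\ge r$. This proves that $M_K\le\liminf_l m_{P_l}$ on $U$. Fatou's lemma and (3.1) give
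$$\int_UM_K(a)\,da\le nV(D[n-1],K').$$
Let $\delta\to0$. $\square$

**Corollary 3.1.** *Assume* (H). *The mean number of strict local minimizers satisfies*
$$\mathbb E\,M\le\kappa_1(D)\le n(n+1).$$
*If $D$ is centrally symmetric, then $\mathbb E\,M\le2n$.*

*Proof.* Take $K=D-D$ in Theorem 3.1 and apply Lemma 2.1. $\square$

For strictly quasiconvex objectives, the restriction to strict local minimizers can be dropped.

**Lemma 3.2.** *Assume* (H), *and let $f$ be strictly quasiconvex. For almost every $a\in U$, all local minimizers of $(\mathrm P_a)$ are strict.*

*Proof.* Suppose that $(\mathrm P_a)$ has a local minimizer which is not strict. Then there is a rational ball $B$ such that $f$ has two distinct minimizers $z,z'$ on $A_a\cap B$, both in $\operatorname{int}B$. By Remark 3.1, $D$ has outer unit normals $u$ at $z+a$ and $u'$ at $z'+a$. If $u=u'$, the midpoint of $z$ and $z'$ is feasible and has a smaller value. Hence $u\ne u'$, and there is $e\in\mathbb Q^n$ with $\langle u,e\rangle>0>\langle u',e\rangle$.

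If $\langle u,b-a\rangle>0$, then $z+b\notin D$. So $(1-\eta)z\in A_b\cap B$ for small $\eta>0$, and (2.1) gives $v_B(b)<v_B(a)$. The same holds with $u'$ in place of $u$. Consequently,
$$v_B(a+\lambda e)<v_B(a)\quad\text{for all }\lambda\ne0.$$
For fixed $B$ and $e$, the set of points $a$ with this property is measurable, because its complement is a projection of a Borel set. It meets each line parallel to $e$ at most once, so it is null. There are only countably many pairs $(B,e)$. $\square$

When only minimizers of low value are counted, the dependence on the dimension disappears. For $t\ge f(0)$, put
$$K_t:=\operatorname{lev}_\le(f,t)\cap C,\qquad q(t):=\mathbb P(A_a\cap K_t=\emptyset).$$

**Theorem 3.2.** *Assume* (H), *and let $q(t)>0$. The mean number of strict local minimizers of value at most $t$ satisfies*
$$\mathbb E\,M_{K_t}\le n\bigl(1-q(t)^{1/n}\bigr)\le\log\frac1{q(t)}.\tag{3.2}$$

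*Proof.* The event $A_a\cap K_t=\emptyset$ means that $a+K_t\subseteq U$. Hence $K_t$ is compact, and in Lemma 2.2 with $K=K_t$ we have $V(D_1)\ge q(t)V(D)$. That lemma and Theorem 3.1 give the first inequality. The second follows from $1-e^{-x}\le x$. $\square$

For example, if $q(t)=1/2$, there are on average at most $\log2$ strict local minimizers of value at most $t$. At lower levels, the global minimizer accounts for almost all of the mean.

**Corollary 3.2.** *Assume* (H), *let $f$ be strictly quasiconvex, and suppose that $\theta:=1-q(t)\in\,]0,1[$. Condition on the existence of a feasible point of value at most $t$. Then, with probability at least*
$$1-\frac{\theta}{2(1-\theta)},$$
*the program $(\mathrm P_a)$ has exactly one local minimizer of value at most $t$, and this is its global minimizer.*

*Proof.* The conditioning event has probability $\theta$, and on it the compact set $K_t$ contains a global minimizer. By Lemma 3.2, $M_{K_t}$ almost surely counts all local minimizers in $K_t$. Therefore
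$$\mathbb P(M_{K_t}\ge2)\le\mathbb E\,M_{K_t}-\theta\le-\log(1-\theta)-\theta\le\frac{\theta^2}{2(1-\theta)}.$$
Divide by $\theta$. $\square$

**Example 3.1.** Let $C=\mathbb R^n$, $f=\|\cdot\|$ and $g=\|\cdot\|_\infty-1$. For every $a\in U$, the local minimizers are the $2n$ points $(\pm1-a_i)e_i$, and all are strict. For $0\le t<1$, each has value at most $t$ with probability $t/2$, while $q(t)=(1-t)^n$. So the bound $2n$ is attained, and the first inequality in (3.2) is an equality for every value of $q(t)\in\,]0,1]$.

The next two examples show that strictness and the uniqueness in (H) are both needed.

**Example 3.2.** Let $C=\mathbb R^n$, $f=\|\cdot\|_1$ and $g=\|\cdot\|_1-1$. Given $a\in U$ and $\sigma\in\{\pm1\}^n$, we can choose $y$ with $\langle\sigma,y\rangle=1$ and $\sigma_iy_i>|a_i|$ for all $i$. Near $z:=y-a$,
$$f(x)=\langle\sigma,x\rangle,\qquad g(x+a)=\langle\sigma,x+a\rangle-1.$$
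Thus $z$ is a local minimizer of value $1-\langle\sigma,a\rangle$. For almost every $a$, the nonstrict local minimizers take at least $2^n$ different values.

**Example 3.3.** Let $D$ be a polytope with $r$ facets, all tangent to $\mathbb B$. Let $C=\mathbb R^n$ and $f(x)=\max\{\|x\|,1-\eta\}$. Assumption (A) holds exactly for $a\in\eta U$. If $\eta>0$ is small, then for every such $a$ the orthogonal projection of $0$ onto the hyperplane of each facet of $D-a$ lies in the relative interior of that facet. These $r$ projections are strict local minimizers. So no bound in terms of $n$ holds, conditionally on (A), if $f$ may have several minimizers on $C$.

We now count the points satisfying (1.2), under an additional assumption.

**(S)** $C=\mathbb R^n$, and $\operatorname{lev}_\le(g,0)=D$ is of class $C^2_+$. The function $f$ is $C^2$ with nonzero gradient on $\mathbb R^n\setminus\{0\}$, and $K_t$ is a convex body of class $C^2_+$ for every $t>f(0)$.

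For $(\mathrm P_a)$ with $a\in U$, condition (1.2) at $z$ now says that $z+a\in\partial D$ and that $\nabla f(z)$ is an outer normal of $D$ at $z+a$. We call such a point *stationary*. It has *index $k$* if it is a nondegenerate critical point of Morse index $k$ of the restriction of $f$ to $\partial D-a$. Stationary points of index $0$ are strict local minimizers, by the second-order sufficient condition. Let $Z_k(a)$ be the number of stationary points of index $k$.

**Theorem 3.3.** *Assume* (H) *and* (S). *Almost surely all stationary points are nondegenerate, and for $0\le k\le n-1$,*
$$\mathbb E\,Z_k\le\kappa_{k+1}(D)\le\binom n{k+1}\binom{n+k+1}{k+1}.$$
*If $D$ is centrally symmetric, then $\mathbb E\,Z_k\le2^{k+1}\binom n{k+1}$.*

*Proof.* Write $h_t:=h_{K_t}$ and $R_t:=R_{K_t}$. By (S), the map $x\mapsto(\nabla f(x)/\|\nabla f(x)\|,f(x))$ is a $C^1$ diffeomorphism of $\mathbb R^n\setminus\{0\}$ onto $\mathbb S\times\,]f(0),\infty[$. Its inverse is $z(u,t)=\nabla h_t(u)$, and
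$$\partial_th_t(u)=\langle u,\partial_tz(u,t)\rangle=\|\nabla f(z(u,t))\|^{-1}>0.$$
The point $z(u,t)$ is stationary for $(\mathrm P_a)$ exactly when
$$a=\Phi(u,t):=\nabla h_D(u)-\nabla h_t(u).$$
The derivative of $\Phi$ in $u$ is the map $R_D-R_t$ of $u^\perp$. So the absolute Jacobian of $\Phi$ is $|\det(R_D-R_t)|\,\partial_th_t$.

The Hessian of $f$ on $\partial D-a$ at this stationary point is $\|\nabla f\|(R_t^{-1}-R_D^{-1})$. Let $\rho_1,\dots,\rho_{n-1}>0$ be the eigenvalues of $R_D^{-1}R_t$. The point is degenerate exactly when some $\rho_i=1$, that is, when the Jacobian vanishes. By the area formula, this happens only for a null set of $a$. Otherwise the index $\operatorname{ind}(u,t)$ is the number of $\rho_i$ exceeding $1$. The area formula also gives
$$\int_UZ_k(a)\,da=\iint_{\{\Phi\in U,\ \operatorname{ind}=k\}}|\det(R_D-R_t)|\,\partial_th_t\,du\,dt.\tag{3.3}$$

Where the index is $k$,
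$$|\det(R_D-R_t)|=\det R_D\prod_i|1-\rho_i|\le\det R_D\prod_{\rho_i>1}\rho_i\le s_k(D,K_t;u).$$
The last step holds because $s_k/\det R_D$ is the $k$th elementary symmetric function of the $\rho_i$. Moreover, $\Phi(u,t)\in U$ implies $z(u,t)\in D-U$, so $u$ belongs to the open set
$$\omega_t:=\{u\in\mathbb S:z(u,t)\in\operatorname{int}(D-D)\}.$$
Hence
$$\int_UZ_k(a)\,da\le\int_{f(0)}^\infty I(t)\,dt,\qquad I(t):=\int_{\omega_t}s_k(D,K_t;u)\,\partial_th_t(u)\,du.\tag{3.4}$$

Put $L_t:=K_t\cap(D-D)$ and $W(t):=V(D[n-1-k],L_t[k+1])$. For $t'>t$, replace the copies of $L_t$ by $L_{t'}$ one at a time. By (M1),
$$W(t')-W(t)=\frac1n\sum_{i=0}^k\int_{\mathbb S}(h_{L_{t'}}-h_{L_t})\,dS\bigl(D[n-1-k],L_{t'}[i],L_t[k-i]\bigr).$$
The integrands are nonnegative, so restricting the integrals to a compact set $\omega\subseteq\omega_t$ gives a lower bound. For $t'$ close to $t$ we also have $\omega\subseteq\omega_{t'}$. Then $F(L_t,u)=F(K_t,u)$ and $F(L_{t'},u)=F(K_{t'},u)$ for all $u\in\omega$. By (M2), we may replace $L_t,L_{t'}$ by $K_t,K_{t'}$ in the restricted integrals.

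Divide by $t'-t$ and let $t'\downarrow t$. The difference quotients of $h_t$ and the densities in (M3) converge uniformly. Exhausting $\omega_t$ by compact sets, we find at every point of differentiability of $W$ that
$$W'(t)\ge\frac{k+1}{n\binom{n-1}k}\,I(t)=\binom n{k+1}^{-1}I(t).$$
The function $W$ is nondecreasing and lies between $0$ and $V(D[n-1-k],(D-D)[k+1])$. Therefore $\int I(t)\,dt\le\kappa_{k+1}(D)V(D)$. The theorem follows from (3.4) and Lemma 2.1. $\square$

The sum of the numbers $\kappa_{k+1}(D)$ is $V(2D-D)/V(D)-1$, the bound of [3, 5]. We show next that a single program can come close to all the separate bounds.

**Theorem 3.4.** *Let $D_0$ be a convex body and $\varepsilon>0$. There are a norm $f$ and a convex function $g$, satisfying* (H) *and* (S), *such that $D$ is within Hausdorff distance $\varepsilon$ of $D_0$ and*
$$\mathbb E\,Z_k\ge\kappa_{k+1}(D_0)-\varepsilon\qquad(0\le k\le n-1).$$
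*If $D_0$ is centrally symmetric, then $D$ can be taken centrally symmetric.*

*Proof.* If $D_0$ is symmetric, we take all its approximations below to be symmetric. By continuity of $\kappa_j$, we may assume that $D_0$ is strictly convex. Write $F(D_0,u)=\{y(u)\}$ and $E_0:=D_0-D_0$. Then $F(E_0,u)=\{y(u)-y(-u)\}$.

*Step 1: keeping the translations inside the body.* Fix $\eta\in\,]0,\frac12[$. For $u\in\mathbb S$ and $t\in[\eta,1-\eta]$,
$$F(D_0,u)-tF(E_0,u)=\{(1-t)y(u)+ty(-u)\}.$$
By strict convexity, these points form a compact subset of $\operatorname{int}D_0$. The face $F(K,u)$ is upper semicontinuous in $(K,u)$. So, by compactness, $(D_0,E_0)$ has an open neighbourhood $\mathcal U$ in which every pair of convex bodies $(D',E')$ satisfies
$$F(D',u)-tF(E',u)\subseteq\operatorname{int}D'\qquad(u\in\mathbb S,\ \eta\le t\le1-\eta).\tag{3.5}$$

*Step 2: separating the mixed area measures.* Choose polytopes $(P,Q)\in\mathcal U$ with $Q=-Q$. After an arbitrarily small rotation of $Q$, we may assume that
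$$\dim(F+G)=\min\{n,\dim F+\dim G\}$$
for all faces $F$ of $P$ and $G$ of $Q$. Indeed, each of these finitely many conditions fails only on a proper algebraic subset of $SO(n)$. It follows that
$$\dim F(P,u)+\dim F(Q,u)\le n-1\quad\text{for all }u\in\mathbb S.$$

Put $\mu_i:=\binom{n-1}iS(P[n-1-i],Q[i])$. If $\mu_i(\{u\})>0$, then (M2) gives $\dim F(P,u)\ge n-1-i$ and $\dim F(Q,u)\ge i$. This forces $i=\dim F(Q,u)$. So $\mu_0,\dots,\mu_{n-1}$ have pairwise disjoint finite supports. Choose continuous functions $\chi_k:\mathbb S\to[0,1]$ equal to $1$ on the support of $\mu_k$ and to $0$ on the other supports.

*Step 3: smoothing.* Take $C^2_+$ bodies $(D_l,E_l)\in\mathcal U$, $l\ge1$, converging to $(P,Q)$, with $E_l=-E_l$. Let $f_l$ be the norm with unit ball $E_l$, and let
$$g_l(x):=\max_{u\in\mathbb S}\bigl(\langle u,x\rangle-h_{D_l}(u)\bigr).$$
With $C=\mathbb R^n$, these data satisfy (H) and (S), and $K_t=tE_l$. Write $s_i^l(u):=s_i(D_l,E_l;u)$ and
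$$d_k^l(u,t):=t^ks_k^l(u)-\sum_{i\ne k}t^is_i^l(u).$$

Suppose that $d_k^l(u,t)>0$. By Rouché's theorem, the polynomial
$$\det(R_{D_l}-wR_{E_l})=\sum_i(-w)^is_i^l(u)$$
has exactly $k$ roots in $|w|<t$, and its modulus on $|w|=t$ is at least $d_k^l(u,t)$. Its roots are the reciprocals of the eigenvalues of $R_{D_l}^{-1}R_{E_l}$, so $\operatorname{ind}(u,t)=k$. Thus, whatever the sign of $d_k^l$,
$$\mathbf 1_{\{\operatorname{ind}=k\}}\,|\det(R_{D_l}-tR_{E_l})|\ge\chi_k\,d_k^l .$$

By (3.5), $\Phi(u,t)\in\operatorname{int}D_l$ for $\eta\le t\le1-\eta$. Hence (3.3), applied to the $l$th program, gives
$$V(D_l)\,\mathbb E\,Z_k\ge\int_\eta^{1-\eta}\int_{\mathbb S}\chi_k(u)\,d_k^l(u,t)\,h_{E_l}(u)\,du\,dt.$$
The measures $s_i^l\,du$ converge weakly to $\mu_i$, and $h_{E_l}\to h_Q$ uniformly. So the right side converges to
$$\int_\eta^{1-\eta}t^k\,dt\int_{\mathbb S} h_Q\,d\mu_k=\bigl((1-\eta)^{k+1}-\eta^{k+1}\bigr)\binom n{k+1}V(P[n-1-k],Q[k+1]).$$
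To finish, choose first $\eta$ small, then $(P,Q)$ close to $(D_0,E_0)$, and finally $l$ large. $\square$

**Corollary 3.3.** *Over all data satisfying* (H), *the supremum of the mean number of strict local minimizers is exactly $n(n+1)$. Over all data satisfying* (H) *and* (S), *the numerical constants in Theorem 3.3 are optimal, and the supremum of the mean number of points satisfying* (1.2) *is*
$$\sum_{j=1}^n\binom nj\binom{n+j}j .$$
*For centrally symmetric $D$, the two suprema are $2n$ and $3^n-1$.*

*Proof.* The upper bounds are Corollary 3.1 and Theorem 3.3. For the lower bounds, apply Theorem 3.4 to a simplex and to a ball, and use Lemma 2.1 and $M\ge Z_0$. $\square$

For $n=2,3,4$, the optimal constants for strict local minimizers are $6,12,20$, and those for stationary points are $12,62,320$.

We end with an upper bound for several reverse constraints. We do not claim that it is optimal for $m\ge2$.

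**Theorem 3.5.** *Let $g_1,\dots,g_m$ be continuous quasiconvex functions, each satisfying* (H) *together with $f$ and $C$. Put $U_i:=\operatorname{lev}_<(g_i,0)$ and $D_i:=\operatorname{cl}U_i$, and let $a_i\in U_i$ be independent and uniformly distributed. The mean number of strict local minimizers of*
$$\min\{f(x):x\in C,\ g_i(x+a_i)\ge0,\ 1\le i\le m\}$$
*is at most*
$$\sum_{\substack{J\subseteq\{1,\dots,m\}\\1\le|J|\le n}}\ \prod_{i\in J}\kappa_1(D_i)\ \le\ \sum_{j=1}^{\min\{m,n\}}\binom mj(n^2+n)^j .$$

*Proof.* First replace each $D_i$ by an $n$-dimensional polytope $P_i$, with $a_i\in\operatorname{int}P_i$. Let $w$ be locally least in the feasible set, and put $J:=\{i:w+a_i\in\partial P_i\}$. For $i\in J$, choose a facet $F_i\ni w+a_i$ with outer unit normal $u_i$, and put
$$s_i:=h_{P_i}(u_i)-\langle u_i,a_i\rangle\in\,]0,h_{P_i-P_i}(u_i)[,\qquad H_i:=\{x:\langle u_i,x\rangle\ge s_i\}.$$
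All points of $C\cap\bigcap_{i\in J}H_i$ near $w$ are feasible. By Lemma 3.1(i), the convex set $G:=\{y\in C:y\prec w\}$ does not meet $\bigcap_{i\in J}H_i$.

Every $H_i$ contains $w$. So Helly's theorem allows us to reduce $J$ to at most $n$ indices while keeping $G\cap\bigcap_{i\in J}H_i$ empty. Since $0\in G$, the reduced set $J$ is nonempty. In the notation of Lemma 3.1(ii), $w=p(s)$ with $s=(s_i)_{i\in J}$, and $a_i\in F_i-p(s)$ for $i\in J$.

Each choice of $J$ and $(F_i)_{i\in J}$ therefore accounts for at most one point $w$. By Fubini's theorem, it does so on a set of $(a_1,\dots,a_m)$ of measure at most
$$\prod_{i\in J}h_{P_i-P_i}(u_i)\operatorname{vol}_{n-1}(F_i)\ \prod_{i\notin J}V(P_i).$$
Summing over the facets gives $\prod_{i\in J}\kappa_1(P_i)\prod_{i=1}^mV(P_i)$. Sum over $J$, and exhaust each $U_i$ by the interiors of increasing polytopes. The feasible sets decrease to the original one, so Remark 3.2 and Step 2 of the proof of Theorem 3.1 apply without change. The last inequality is Lemma 2.1. $\square$

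## 4. Conclusions

Under (H), a uniformly placed reverse quasiconvex constraint creates at most $n(n+1)$ strict local minimizers on average. Reverse convex programs already approach this constant, so passing from convex to quasiconvex data does not increase it. The first-order condition (1.2) is much less selective: for smooth data it can admit exponentially many points on average. For strictly quasiconvex objectives, a local minimizer whose value lies below a small quantile of the optimal value is global with high probability, uniformly in the dimension. These are counting results, and they do not by themselves give an algorithm for finding the global minimizer.

## References

[1] Avriel, M.; Diewert, W. E.; Schaible, S.; Zang, I. *Generalized Concavity.* Plenum Press, New York, 1988.

[2] Domokos, G.; Lángi, Z. On the average number of normals through points of a convex body. arXiv:1406.0813.

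[3] Hann, K. The average number of normals through a point in a convex body and a related Euler-type identity. *Geom. Dedicata* **48** (1993), 27–55.

[4] Hann, K. Normals in a Minkowski plane. *Geom. Dedicata* **64** (1997), 355–364.

[5] Hug, D. On the mean number of normals through a point in the interior of a convex body. *Geom. Dedicata* **55** (1995), 319–340.

[6] Kotrbatý, J.; Mouamine, M. A. Godbersen's conjecture and the $L_p$-Rogers–Shephard inequality. arXiv:2607.20387.

[7] Matheron, G. La formule de Steiner pour les érosions. *J. Appl. Probab.* **15** (1978), 126–135.

[8] Schneider, R. *Convex Bodies: The Brunn–Minkowski Theory.* 2nd ed., Cambridge University Press, Cambridge, 2014.

[9] Sisarat, N.; Wangkeeree, R. Necessary and sufficient optimality conditions for reverse quasiconvex programs (2024).

[10] Tseveendorj, I. Reverse convex problems: an approach based on optimality conditions. *J. Appl. Math. Decis. Sci.* **2006** (2006), 1–16.

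[11] Tuy, H. Convex programs with an additional reverse convex constraint. *J. Optim. Theory Appl.* **52** (1987), 463–486.
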